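# The optimal cost of approximate Markov chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a uniformly mixing Markov kernel can be simulated with total variation error $\epsilon$ at cost $\epsilon^{-\gamma}$ per step. The best approximating chain estimates a stationary mean to accuracy $\delta$ at cost of order $\delta^{-2-\gamma}$. We determine the least cost over all algorithms that use the approximations as black boxes. Let $\epsilon^\beta$ be the mean square error of a single step. For $\gamma\le\beta$ the minimax cost is
$$\delta^{-2}\exp\Big\{(1+o(1))\frac{(\log\log\delta^{-1})^2}{\log(1+2/\gamma)}\Big\},$$
and for $\gamma>\beta$ it is of order $\delta^{-2-\gamma+\beta}$. The exponents of multilevel Monte Carlo are therefore attainable without contraction, coalescing couplings or transition densities, even for chaotic chains. The optimal algorithm simulates a branching tree. In the worst case, no method based on unbranched paths improves on a fixed $\epsilon$ by more than a constant factor.

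**Keywords:** approximate MCMC; minimax complexity; multilevel Monte Carlo; perturbation theory; Poisson equation.

## 1 Introduction

Much of Bayesian computation consists of estimating a posterior mean $\mu f$ by simulating a Markov kernel $P$ with invariant measure $\mu$. When a step of $P$ is too expensive, it is replaced by a step of a kernel $P_\epsilon$ with
$$\sup_x\|P(x,\cdot)-P_\epsilon(x,\cdot)\|_{TV}\le\epsilon .$$
The tolerance $\epsilon$ may be set by a rank, a mesh size or a number of solver iterations. One must then decide how to divide a budget between accurate steps and numerous steps.

Johndrow, Mattingly, Mukherjee and Dunson [1] posed this as a minimax problem for uniformly mixing chains, under the name *compminimax*. They optimized the tolerance of one time average, and suggested that decreasing it along the path would do better. We solve the minimax problem over all black-box algorithms, when a step costs $\epsilon^{-\gamma}$.

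The answer (Theorem 3.1) depends on one further exponent. Suppose that exact and approximate steps, taken from the same state with the same random numbers, differ by $O(\epsilon^\beta)$ in mean square. The case $\beta=0$ adds nothing to the assumptions of [1], and there a fixed tolerance is optimal up to a constant. For every $\beta>0$ a fixed tolerance is polynomially suboptimal. When $\gamma\le\beta$, the whole polynomial cost of the bias can be removed. A subpolynomial factor remains, and we find its logarithm with the sharp constant.

Perturbation theory bounds the error of a given approximating chain [2–5], and lower bounds are known for subsampling methods [6, 7]. The closest work to ours is multilevel Monte Carlo [8, 9], whose optimality has been studied for integral equations and path functionals [8, 10]. Its versions for stationary means must keep chains of different accuracy together over long times. This is done by assuming that coupled chains contract or meet [11–13], by reweighting or reflecting explicit Gaussian noise [14, 15], or by evaluating target densities [16, 17]. Mixing alone provides none of these devices. A rapidly mixing chain can be chaotic, so that two paths with common random numbers separate exponentially fast. Our algorithm never needs two simulations to stay close for more than one step.

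Several ingredients are borrowed. We use control variates derived from the Poisson equation [18], and refine them by repeatedly correcting a residual, as in sequential Monte Carlo in Halton's sense [19, 20]. We evaluate them by recursive simulation, as in multilevel Picard methods [21]. Branching was used in a different multilevel problem in [22]. To our knowledge, the combination that removes the stability assumption is new, as is the matching lower bound.

## 2 Basic cost bounds

This section sets up the model, constructs the algorithm and proves that it cannot be improved.

### 2.1 Preliminaries

A *simulator* consists of a Polish space $\mathbf X$, an initial state $x_0$, a measurable function $f$, a random seed $U$, and measurable update maps $\Phi_\epsilon(x,U)\in\mathbf X$ for $0\le\epsilon\le1$. Write $P_\epsilon(x,\cdot)$ for the law of $\Phi_\epsilon(x,U)$, and put $P=P_0$. Fix $\alpha\in(0,1)$, $\beta\in[0,2]$, $\gamma>0$ and $B\ge4$. The first two conditions are those of [1].

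**Assumption 2.1 (Doeblin).** $\|P(x,\cdot)-P(y,\cdot)\|_{TV}\le1-\alpha$ for all $x,y$.

**Assumption 2.2 (Approximation error).** $\|P_\epsilon(x,\cdot)-P(x,\cdot)\|_{TV}\le\epsilon$ for all $x,\epsilon$.

**Assumption 2.3 (One-step error).** We have $|f|\le1$, and there is a measurable pseudometric $d$ such that, for all $x,y,\epsilon$,
$$|f(x)-f(y)|\le d(x,y),\qquad \|P_\epsilon(x,\cdot)-P_\epsilon(y,\cdot)\|_{TV}\le d(x,y),$$
$$\mathbf E\,d\big(\Phi_\epsilon(x,U),\Phi_0(x,U)\big)^2\le B\epsilon^\beta .$$

Let $\mathcal S$ be the class of simulators satisfying these assumptions, and let $\mu$ be the invariant measure of $P$. When $\beta=0$, the conditions on $d$ always hold with $d(x,y)=2\cdot\mathbf 1\{x\ne y\}$. Nothing is assumed about the distance between $\Phi_\epsilon(x,U)$ and $\Phi_\epsilon(y,U)$ for $x\neq y$.

An *algorithm* may draw independent seeds and make *calls*. A call specifies three things:

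- a state $x$, which is $x_0$ or the output of an earlier call;
- a seed $U$, which may have been used before;
- a tolerance $\epsilon\in(0,1]$.

The call costs $\epsilon^{-\gamma}$ and returns $\Phi_\epsilon(x,U)$. States and seeds can be stored and reused, and the algorithm observes the value of $f$ at every state it holds. It may be adaptive and randomized, and it knows the constants in the assumptions. Only calls are charged.

An algorithm has *branching at most $b$* if no output of a call is used with more than $b$ different seeds. The case $b=1$ includes time averages with any adaptive schedule of tolerances. It also includes multilevel estimators built from paths that start at $x_0$ and share seeds.

The upper bound holds for geometrically ergodic chains as well, so we prove it in that generality. Given a measurable $V\ge1$, put
$$\|h\|=\sup_x\frac{|h(x)|}{V(x)},\qquad \bar h=h-h(x_0),\qquad [h]=\|\bar h\|.$$
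Then $[h]\le(1+V(x_0))\|h\|$. Write $\operatorname{Lip}h$ for the Lipschitz constant with respect to $d$.

**Assumption 2.4 (Weighted conditions).** There are a function $V\ge 1$, a measurable pseudometric $d$, an invariant probability measure $\mu$ of $P$, and constants $C_0\ge1$ and $\lambda,\epsilon_0\in(0,1)$ with the following properties. The numbers $V(x_0)^2$, $\mu V$, $\|f\|$ and $\operatorname{Lip}f$ are at most $C_0$. For all $\epsilon\le\epsilon_0$, $k\ge0$ and $\|h\|<\infty$:

- (a) $P_\epsilon^kV^2\le C_0V^2$ and $[P_\epsilon^kh]\le C_0\lambda^k[h]$;
- (b) $\|(P_\epsilon-P)h\|\le C_0\epsilon[h]$;
- (c) $\operatorname{Lip}(P_\epsilon h)\le C_0[h]$ and $\mathbf E\,d(\Phi_\epsilon(x,U),\Phi_0(x,U))^2\le C_0\epsilon^\beta V(x)^2$.

**Remark 2.1.** Every simulator in $\mathcal S$ satisfies Assumption 2.4 with $V=1$, $C_0=B$, $\epsilon_0=\alpha/4$ and $\lambda=1-\alpha/2$.

*Proof.* For $\epsilon\le\alpha/4$, the triangle inequality gives $\|P_\epsilon(x,\cdot)-P_\epsilon(y,\cdot)\|_{TV}\le1-\alpha/2$. Now use $|\nu h-\nu'h|\le\|\nu-\nu'\|_{TV}(\sup h-\inf h)$ and $[h]\le\sup h-\inf h\le2[h]$. ∎

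### 2.2 Main results

Throughout,
$$r=1+2/\gamma,$$
and $C$ denotes constants that depend only on $\beta$, $\gamma$ and the constants in the assumptions.

**Theorem 2.5.** *Under Assumption 2.4, for all sufficiently small $\delta$ there is an algorithm with $\mathbf E(\hat f-\mu f)^2\le\delta^2$ and expected cost at most*
$$\delta^{-2}\exp\Big\{\frac{(\log\log\delta^{-1})^2}{\log r}+C\log\log\delta^{-1}\Big\}\quad\text{if }\gamma\le\beta,\qquad C\delta^{-2-\gamma+\beta}\quad\text{if }\gamma>\beta .$$

The estimator is deeply nested, so we first set up a way to account for its cost. Call a function $h$ *$w$-computable* if there is a procedure that, given a state $x$ and any real $n>0$, returns $Z$ with
$$\mathbf EZ=h(x),\qquad \operatorname{Var}Z\le wV(x)^2/n,\qquad \mathbf E(\text{cost})\le wn .$$
The function $f$ is $0$-computable. If $h_1$ and $h_2$ are $w_1$- and $w_2$-computable, independent runs show that $h_1\pm h_2$ is $(w_1+w_2)$-computable.

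**Lemma 2.1.** *Let $h$ be $w$-computable, and let $\sigma,\tau>0$. Suppose that from any $x$ one can generate, at cost at most $\tau$, a pair of states $(Y,Y')$ with*
$$\mathbf EV(Y)^2,\ \mathbf EV(Y')^2\le C_0V(x)^2,\qquad \mathbf E(h(Y)-h(Y'))^2\le\sigma^2V(x)^2 .$$
*Then $x\mapsto\mathbf E[h(Y)-h(Y')]$ is $(\sigma\sqrt\tau+2C_0w)$-computable.*

*Proof.* Put $m=n\sigma/\sqrt\tau$ and generate a Poisson$(m)$ number of independent pairs. At both members of each pair, run the procedure for $h$ independently with parameter $n/m$. Return the sum of the differences divided by $m$. This is unbiased. Its variance is $1/m$ times the second moment of one difference, and so is at most
$$\frac1m\Big(\sigma^2+\frac{2C_0wm}{n}\Big)V(x)^2=\frac{\sigma\sqrt\tau+2C_0w}{n}V(x)^2 .$$
Its expected cost is at most $m\tau+2wn=(\sigma\sqrt\tau+2w)n$. ∎

The next lemma applies multilevel Monte Carlo to a single transition.

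**Lemma 2.2.** *Let $h$ be $w$-computable with $[h],\operatorname{Lip}h\le Ca$, where $0<a\le1/2$. Let $0<\eta\le\epsilon_0$. Then $P_\eta h$ is $w'$-computable, where*
$$w'=C\Big(1+\frac{\log\eta}{\log a}\Big)(w+1)\quad\text{if }\gamma\le\beta,\qquad w'=C\Big(w\log\frac2\eta+\eta^{-(\gamma-\beta)/2}\Big)\quad\text{if }\gamma>\beta .$$

*Proof.* For a sequence $\epsilon_0>\epsilon_1>\dots>\epsilon_\Lambda=\eta$, write
$$P_\eta h=h+(P_{\epsilon_0}h-h)+\sum_{l=1}^\Lambda(P_{\epsilon_l}-P_{\epsilon_{l-1}})h .$$
Lemma 2.1 applies to the second term with the pair $(\Phi_{\epsilon_0}(x,U),x)$ and $\sigma\sqrt\tau\le C$. By (c), it applies to the $l$th summand with the pair $(\Phi_{\epsilon_l}(x,U),\Phi_{\epsilon_{l-1}}(x,U))$ and
$$\sigma\sqrt\tau\le Ca\,\epsilon_{l-1}^{\beta/2}\epsilon_l^{-\gamma/2}.$$
If $\gamma\le\beta$, take $\epsilon_l=\max(\eta,a^{2/\gamma}\epsilon_{l-1})$. Each of these quantities is then at most $C$, and $\Lambda\le1+(\gamma/2)\log\eta/\log a$. If $\gamma>\beta$, take $\epsilon_l=\max(\eta,\epsilon_{l-1}/2)$ and sum the geometric series. ∎

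We now construct approximate solutions $g_j$ of the Poisson equation $g-Pg=f-\mu f$. Let $L$ be the largest integer with $\delta^{r^{-L}}\le1/2$, and put $e_j=\delta^{r^{j-L}}$ for $0\le j\le L$. Then
$$2^{-r}<e_0\le\tfrac12,\qquad e_{j+1}=e_j^r,\qquad e_L=\delta,\qquad L=\frac{\log\log\delta^{-1}}{\log r}+O(1).$$
For a small constant $c\le\epsilon_0$ and $0\le j<L$, set
$$\eta_j=c\,e_{j+1},\qquad \zeta_j=c\,e_j^{2/\gamma},\qquad T_j=\min\{T\ge1:\lambda^T\le\zeta_j\}.$$
Starting from $g_0=0$, define
$$u_j=f+P_{\eta_j}g_j-g_j,\qquad \psi_j=\sum_{k=1}^{T_j-1}P_{\zeta_j}^k\bar u_j,\qquad g_{j+1}=f+P_{\eta_j}g_j+\psi_j. \tag{1}$$
Put $h_j=g_{j+1}-g_j=u_j+\psi_j$.

The choice of $r$ has a simple explanation. The residual $u_j$ will be constant up to $O(e_j)$, so its variance along a path is $O(e_j^2)$. We can therefore afford steps of cost $e_j^{-2}$, which have tolerance $e_j^{2/\gamma}$. Correcting the residual with these steps multiplies its size by that tolerance, giving $e_j^r$.

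**Lemma 2.3.** *If $c$ is small enough, then for $0\le j<L$,*
$$[u_j],\ [h_j],\ [\psi_j],\ \operatorname{Lip}\psi_j\le Ce_j,\qquad \big|P_{\zeta_j}^{T_j}u_j(x_0)-\mu f\big|\le Ce_{j+1}.$$

*Proof.* In this proof $C$ does not depend on $c$. Let $F_j=f+Pg_j-g_j$, so that $\mu F_j=\mu f$. Telescoping gives $(P_{\zeta_j}-I)h_j=P_{\zeta_j}^{T_j}u_j-u_j$. Hence
$$F_{j+1}=P_{\zeta_j}^{T_j}u_j+E_j,\qquad E_j=(P-P_{\eta_j})g_j+(P-P_{\zeta_j})h_j. \tag{2}$$
By (a) and (c), each of $[h_j]$, $[\psi_j]$ and $\operatorname{Lip}\psi_j$ is at most $C[u_j]$.

Put $A=2^rC_0(1+C_0)$, so that $[F_0]=[f]\le Ae_0$. Suppose that $[F_j]\le Ae_j$, and that $[u_i]\le2Ae_i$ for $i<j$. Then $[g_j]\le CA\sum_ie_i\le CA$. By (b),
$$\|u_j-F_j\|\le CcAe_{j+1},$$
so $[u_j]\le2Ae_j$ if $c$ is small. Since $\zeta_je_j=ce_{j+1}$, conditions (a) and (b) now give
$$\|E_j\|+[P_{\zeta_j}^{T_j}u_j]\le CcAe_{j+1}.$$
For small $c$, (2) yields $[F_{j+1}]\le Ae_{j+1}$, which closes the induction.

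Finally, $|F_{j+1}(x_0)-\mu f|\le[F_{j+1}]\,\mu V\le Ce_{j+1}$. Evaluating (2) at $x_0$ gives the last claim. ∎

*Proof of Theorem 2.5.* Fix $c$ as in Lemma 2.3. Then $T_j\le Cr^j$ and $\log(1/\eta_j)\le Cr^j$, while $\log(1/e_j)\ge r^j\log2$.

The algorithm returns an unbiased estimate of $P_{\zeta_{L-1}}^{T_{L-1}}u_{L-1}(x_0)$, which is within $C\delta$ of $\mu f$. If this function is $w_*$-computable with $w_*\ge1$, the choice $n=w_*/\delta^2$ gives variance at most $C\delta^2$ and expected cost at most $w_*^2/\delta^2$. After rescaling $\delta$ by a constant, it remains to bound $w_*$.

Apply Lemma 2.1 to $u_j$, with $Y'=x_0$ and $Y$ the endpoint of $k\le T_j$ steps of $P_{\zeta_j}$. We may take $\sigma=Ce_j$ and $\tau=T_j\zeta_j^{-\gamma}\le Cr^je_j^{-2}$. Thus, if $u_j$ is $w$-computable,
$$P_{\zeta_j}^k\bar u_j\ \text{ and }\ P_{\zeta_j}^ku_j\ \text{ are }C(r^{j/2}+w)\text{-computable for }k\le T_j. \tag{3}$$
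For the second function we have added an independent estimate of $u_j(x_0)$.

*The case $\gamma\le\beta$.* Let $D_j=M^jr^{j^2/2}$, where $M\ge2$ is a large constant. We claim that, for $0\le j\le p<L$,
$$g_j\text{ is }D_j\text{-computable and }P_{\eta_p}g_j\text{ is }r^{p-j}D_j\text{-computable}. \tag{4}$$
This is trivial for $j=0$. Assume it for all indices up to $j$, and let $j+1\le p<L$. The constants $C$ below do not depend on $M$. By (1),
$$g_{j+1}=f+\sum_{i<j}P_{\eta_j}h_i+\psi_j .$$
By Lemma 2.3, (a) and (c), these terms satisfy the hypotheses of Lemma 2.2 with the following parameters.

| Term | $a$ | $w$ |
|---|---|---|
| $f$ | $1/2$ | $0$ |
| $P_{\eta_j}h_i=P_{\eta_j}g_{i+1}-P_{\eta_j}g_i$ | $e_i$ | $2r^{j-i}D_{i+1}$ |
| $\psi_j$ | $e_j$ | $Cr^jD_j$ |

The second row uses (4). The third uses (3), since $u_j$ is $2D_j$-computable and $D_j\ge r^{j/2}$. Put
$$S=r^jD_j+\sum_{i<j}r^{2(j-i)}D_{i+1}.$$
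Then $g_{j+1}$ is $CS$-computable. Since $\log\eta_p/\log e_i\le Cr^{p-i}$, applying Lemma 2.2 to each term shows that $P_{\eta_p}g_{j+1}$ is $Cr^{p-j}S$-computable.

For $1\le l\le j$ we have $2(j-l)+l^2/2\le j+j^2/2$, because the left side is convex in $l$ and the inequality holds at both endpoints. Since $M\ge2$, it follows that $S\le(1+2r^2)r^jD_j$. As $D_{j+1}=Mr^{j+1/2}D_j$, a large enough $M$ gives (4) for $j+1$.

By (3) and (4) we may take $w_*=CD_{L-1}$. Then $\log w_*^2\le L^2\log r+CL$, as required.

*The case $\gamma>\beta$.* Put $\nu=(\gamma-\beta)/2$. By (1) and Lemma 2.3, $[g_j]$ and $\operatorname{Lip}g_j$ are bounded by $C$. If $g_j$ is $w_j$-computable, Lemma 2.2 shows that $P_{\eta_j}g_j$ and $u_j$ are $C(r^jw_j+e_{j+1}^{-\nu})$-computable. By (1) and (3) we may take
$$w_{j+1}=Cr^{2j}(w_j+e_{j+1}^{-\nu}),\qquad w_0=0 .$$
Hence $w_j\le M^jr^{j^2}e_j^{-\nu}$ for a constant $M$. Since $e_{L-1}=\delta^{1/r}$, we get $r^Lw_{L-1}\le\delta^{-\nu/r-o(1)}$. One more use of (3) gives
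$$w_*\le C\big(r^{L/2}+r^Lw_{L-1}+\delta^{-\nu}\big)\le C\delta^{-\nu}.\qquad∎$$

### 2.3 Sharpness

Call an algorithm *$\delta$-accurate* if $\mathbf E(\hat f-\mu f)^2\le\delta^2$ for every simulator in $\mathcal S$. Its *cost* is the supremum of its expected cost over $\mathcal S$.

Our examples have updates $G_\epsilon(x,\xi)$ on Euclidean space, where $\xi$ is a standard Gaussian vector. Each depends on $\epsilon$ only through its *class* in a finite partition of $[0,1]$. We first show that sharing a seed between different states can be made useless.

In the *scrambled model*, the *nodes* are a root, with state $x_0$, and all triples (parent node, seed, class). A call returns the corresponding node. Nodes with the same parent and seed form a *group*. Each group has its own independent vector $\xi$, and a node has state $G_\epsilon(x,\xi)$, where $x$ is the state of its parent.

**Lemma 2.4.** *Suppose that $G_\epsilon$ and $f$ define a simulator in $\mathcal S$. Run a $\delta$-accurate algorithm of cost at most $t/16$ in the scrambled model, stopping it before it spends more than $t$. With probability at least $4/5$, it returns a value within $4\delta$ of $\mu f$.*

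*Proof.* Add a tag $i\in\{1,\dots,Q\}$ to the state. Let a seed consist of independent standard Gaussian vectors $\xi^{(i)}$, one for each tag, and independent uniform tags $I^{(i,l)}$, one for each tag and class. For $\epsilon$ in class $l$, put
$$\Phi_\epsilon((x,i),U)=\big(G_\epsilon(x,\xi^{(i)}),\,I^{(i,l)}\big).$$
Let $f$ and $d$ ignore tags. Under every kernel the new tag is uniform and independent of the other coordinates. So this simulator belongs to $\mathcal S$ and has the same value of $\mu f$. By Markov's inequality, the stopped algorithm succeeds on it with probability at least $7/8$.

Until two distinct nodes receive the same tag, each new group uses a fresh Gaussian vector and each new node receives a fresh tag. There are at most $t$ calls. The run can therefore be coupled with a run in the scrambled model, except with probability $(t+1)^2/Q$. Take $Q$ large. ∎

We will use the fact that the total variation distance between two Gaussians with identity covariance is at most half the distance between their means.

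**Theorem 2.6.** *For small $\delta$, every $\delta$-accurate algorithm has cost at least $C^{-1}\delta^{-2-\gamma+\beta}$. If its branching is at most $b$, its cost is at least $(Cb)^{-1}\delta^{-2-\gamma}$.*

*Proof.* Let $\theta=\pm1$, $0<\Delta\le1$ and $v=\Delta^\beta$. Call a tolerance *fine* if it is at most $\Delta$. On states $(y,z)\in\mathbb R^2$, take $x_0=0$, $f=\sin z$ and the update
$$y'=\sqrt{1-v}\,\xi_1+\begin{cases}\sqrt v\,\xi_2+\theta\Delta,&\epsilon\le\Delta,\\ \sqrt v\,\xi_3,&\epsilon>\Delta,\end{cases}\qquad z'=\xi_4+(1-\alpha)\sin y .$$
All kernels have identity covariance. For $\epsilon>\Delta$ the mean square error is $2v+\Delta^2\le3\epsilon^\beta$. Hence the simulator belongs to $\mathcal S$, with $d$ Euclidean.

Here $\mu f=e^{-1/2}\,\mathbf E\sin\big((1-\alpha)\sin(\xi_1+\theta\Delta)\big)$. This is a smooth odd function of $\theta\Delta$, and its derivative at zero is at least $e^{-1/2}(1-\alpha)(e^{-1/2}-\frac12)>0$. Choose $\Delta=C\delta$ so that the two values of $\mu f$ differ by more than $8\delta$.

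Suppose the cost is at most $t/16$. By Lemma 2.4, the stopped algorithm identifies $\theta$ in the scrambled model with probability at least $4/5$. By Pinsker's inequality, the Kullback–Leibler divergence between the two laws of its observations is at least $1/2$. It makes at most $t\Delta^\gamma$ fine calls. We bound the divergence in two ways, each time revealing extra information and using the chain rule.

First, reveal $\xi_1,\xi_3,\xi_4$ at every call, and $\sqrt v\,\xi_2+\theta\Delta$ at every fine call. These determine the observations. Only fine calls contribute to the divergence, each at most $2\Delta^2/v$. Thus $2t\Delta^{2+\gamma-\beta}\ge1/2$.

Second, reveal instead $\xi_1,\xi_2,\xi_3$ and $z'$ at every call. A call then contributes only if it opens a new group whose parent came from a fine call, and it contributes at most $2\Delta^2$. There are at most $bt\Delta^\gamma$ such groups. Thus $2bt\Delta^{2+\gamma}\ge1/2$. ∎

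The subpolynomial factor in Theorem 2.5 is also necessary, with the same constant.

**Theorem 2.7.** *For all $\alpha\in(0,1)$, $\beta\in[0,2]$ and $\gamma>0$, every $\delta$-accurate algorithm has cost at least*
$$\delta^{-2}\exp\Big\{(1-o(1))\frac{(\log\log\delta^{-1})^2}{\log r}\Big\}\qquad\text{as }\delta\to0 .$$

The proof is in the Appendix. In the example used there, signals reach $f$ only through accurate steps taken at prescribed times. Accurate steps are scarce, so the estimator must cancel their sampling noise. This forces it to put nearly unit weight on each of many disjoint sets of observations.

## 3 Optimal computation

Let $\mathcal C(\delta)$ be the infimum of the costs of all $\delta$-accurate algorithms. Let $\mathcal C_{\rm path}(\delta)$ be the same infimum over algorithms with branching at most $1$.

**Theorem 3.1.** *Fix $\alpha\in(0,1)$, $\beta\in[0,2]$, $\gamma>0$ and $B\ge4$. As $\delta\to0$,*
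$$\mathcal C(\delta)=\begin{cases}\delta^{-2}\exp\Big\{(1+o(1))\dfrac{(\log\log\delta^{-1})^2}{\log(1+2/\gamma)}\Big\},&\gamma\le\beta,\\[3mm] \Theta(\delta^{-2-\gamma+\beta}),&\gamma>\beta.\end{cases}$$
*In all cases $\mathcal C_{\rm path}(\delta)=\Theta(\delta^{-2-\gamma})$, and this order is attained by one time average with a fixed tolerance.*

*Proof.* By Remark 2.1 and Theorems 2.5–2.7, only the bound for the time average remains. This is the estimate of [1]. For $\epsilon\le\alpha/4$, the invariant measure $\mu_\epsilon$ of $P_\epsilon$ satisfies
$$\|\mu-\mu_\epsilon\|_{TV}\le(1-\alpha)\|\mu-\mu_\epsilon\|_{TV}+\epsilon,$$
so $|\mu_\epsilon f-\mu f|\le2\epsilon/\alpha$. With $\tilde f=f-\mu_\epsilon f$, a path of $P_\epsilon$ satisfies $|\mathbf E\tilde f(X_j)\tilde f(X_k)|\le4(1-\alpha/2)^{|j-k|}$. An average of $n$ steps therefore has mean square error at most $C(\epsilon^2+1/n)$. Take $\epsilon\asymp\delta$ and $n\asymp\delta^{-2}$. ∎

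In terms of a budget $t$, the best worst-case mean square error of a path method is of order $t^{-2/(2+\gamma)}$. Decreasing the tolerance along the path can improve only the constant. Branching reduces the error to $t^{-1+o(1)}$ when $\gamma\le\beta$, and to order $t^{-2/(2+\gamma-\beta)}$ otherwise.

The rate $t^{-1}$ itself is never attained. In particular, no black-box estimator is unbiased with variance and expected cost bounded over $\mathcal S$, since averaging independent copies would give $\mathcal C(\delta)=O(\delta^{-2})$. Such bounds require further structure, such as the couplings in [11].

## 4 Applications

We check the assumptions in three settings. In the first two, $f$ is a Lipschitz function on Euclidean space with $|f|\le1$.

### 4.1 Example: data augmentation with approximate linear algebra

Consider a Gibbs sampler that draws a latent variable $\omega\sim Q(x,\cdot)$ and then sets
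$$x'=m_\epsilon(\omega)+S_\epsilon(\omega)\xi,$$
where $\xi$ is standard Gaussian. Suppose that $Q(x,\cdot)$ is Lipschitz in $x$ in total variation. Suppose also that $m_\epsilon$, $S_\epsilon$ and $S_\epsilon^{-1}$ are uniformly bounded, and that $m_\epsilon-m_0$ and $S_\epsilon-S_0$ are uniformly $O(\epsilon)$.

The Gaussian densities have a common positive lower bound on the unit ball, which gives Assumption 2.1. Their laws are Lipschitz in the parameters on this range, which gives Assumption 2.2 after rescaling $\epsilon$. Each $P_\epsilon$ inherits the Lipschitz property of $Q$. Sharing $\omega$ and $\xi$ then gives Assumption 2.3 with $\beta=2$ and $d$ a multiple of the Euclidean distance. The routine that draws $\omega$ is unrestricted. It may be a rejection sampler whose output is discontinuous in $x$.

If work $k$ gives error $O(1/k)$, then $\gamma=1$. The fixed-tolerance bound is $O(\delta^{-3})$, while Theorem 2.5 gives $\delta^{-2-o(1)}$.

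### 4.2 Example: chaotic dynamics

Let $\Phi_\epsilon(x,\xi)=F_\epsilon(x)+\xi$. Suppose that the maps $F_\epsilon$ are uniformly bounded and uniformly Lipschitz, with $|F_\epsilon-F_0|\le\epsilon$. The same checks give $\beta=2$, however large the Lipschitz constant is.

For instance, $F_0(x)=A\sin x$ has Lyapunov exponent $\int\log|A\cos x|\,\mu(dx)\ge\log A-O(1)$, because $\mu$ is a mixture of Gaussians of unit variance. This is positive for large $A$. The cost is nevertheless at most $\delta^{-2-o(1)}$ for every $\gamma\le2$.

### 4.3 Example: approximate acceptance probabilities

Suppose that a Metropolis–Hastings chain satisfies Assumption 2.1 and that its acceptance probabilities are computed to within $\epsilon$. This is the kind of approximation used for Gaussian processes in [1]. Share the proposal and the uniform variable. The exact and approximate steps then agree with probability at least $1-\epsilon$, so Assumption 2.3 holds for $|f|\le1$ with $\beta=1$ and $d=2\cdot\mathbf 1\{x\ne y\}$.

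This subclass is easier than the worst case. Paths of length $n$ agree with probability at least $1-n\epsilon$ (compare [4]), so ordinary multilevel coupling is also available. Branching matters when the approximation moves every output slightly.

## 5 Discussion

The optimal exponent for approximate MCMC is determined by mixing and by the accuracy of a single step. Stability of coupled trajectories affects only a subpolynomial factor. Without that stability, reaching the optimal exponent can require many continuations from the same intermediate state.

The results are asymptotic in $\delta$ with $\alpha$ fixed. The constant paid in each round of (1) grows as $\alpha$ decreases, and the optimal joint dependence on $\alpha$ and $\delta$ remains open. We make no claim that the algorithm is competitive at moderate accuracy. The lower bounds concern black-box access, and do not apply to methods that evaluate transition densities or alter the noise inside a step.

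## Appendix: Proof of Theorem 2.7

We construct a family of nearly linear Gaussian chains, reduce to linear estimators, and then bound the weights of any accurate linear estimator.

### Part (a): The simulators

Fix $q>r$, so that $1/(q-1)<\gamma/2$. Choose $\kappa\in(0,1)$ with
$$\frac{1+\kappa q}{q-1}\le\frac\gamma2-\kappa,\qquad \frac{2\kappa}{q-1}\le\frac14. \tag{5}$$
Put
$$s=\log\delta^{-1},\qquad m=(\log s)^3,\qquad \rho=e^{-m},\qquad a_j=\kappa sq^{-j},$$
and let $J$ be the largest index with $a_J\ge m^2$. Let $W_1,\dots,W_J$ be consecutive intervals, in increasing order, with $|W_j|=\lfloor\kappa a_j/m\rfloor$ and union $\{1,\dots,K\}$. Let $\mathcal K=W_1\times\dots\times W_J$ and $R=|\mathcal K|$.

We have $J=\log s/\log q+O(\log\log s)$ and $\log|W_j|=\log s-j\log q+O(\log\log s)$. Hence
$$\log R=(1+o(1))\frac{(\log s)^2}{2\log q},\qquad K\le s,\qquad \rho\,sRK\to0. \tag{6}$$

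Call a tolerance *$j$-fine* if it is at most $e^{-a_j}$. These thresholds define the classes. For $k=(k_1,\dots,k_J)\in\mathcal K$ and $1\le p\le K$, define
$$b_{k,p}(\epsilon)=\begin{cases}e^{-a_j}\mathbf 1\{\epsilon\text{ is }j\text{-fine}\},&p=k_j,\\ 1,&p\notin\{k_1,\dots,k_J\}.\end{cases}$$
The state has coordinates $z$ and $y_{k,p}$, all zero at $x_0$. Let $\chi$ be the projection onto $[-s,s]$. Given $\theta\in\mathbb R^{\mathcal K}$, put $y_{k,0}=\theta_k$ and define
$$y'_{k,p}=\xi_{k,p}+\rho\,b_{k,p}(\epsilon)\,\chi(y_{k,p-1}),\qquad z'=\xi_*+\rho\sum_k\chi(y_{k,K}),\qquad f=\sin z .$$

Every kernel is Gaussian with identity covariance. By (6), its mean has norm $o(1)$ and is $o(1)$-Lipschitz in the state, uniformly in $\theta$ and $\epsilon$. The means at tolerances $\epsilon$ and $0$ differ only in coordinates $(k,k_j)$ with $e^{-a_j}<\epsilon$. Their distance is therefore at most $\rho s\sqrt{RK}\,\epsilon\le\epsilon$. For small $\delta$, all these simulators belong to $\mathcal S$, with $d$ Euclidean.

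Define
$$\Gamma_{k,p}=\rho^{K+1-p}\prod_{j:\,k_j>p}e^{-a_j},\qquad \Gamma=\rho^{K+1}\prod_{j}e^{-a_j},\qquad \Psi=\Gamma\sum_k\theta_k .$$
By (5), $\log(1/\Gamma)\le m+2\kappa s/(q-1)\le s/2$. If $p\in W_j$, then $m(K+1-p)\le\kappa a_jq/(q-1)$. Also $\sum_{i>j}a_i\le a_j/(q-1)$. Using (5) again,
$$\Gamma\ge\sqrt\delta,\qquad \Gamma_{k,p}\ge e^{-(\gamma/2-\kappa)a_j}\quad\text{for }p\in W_j,\ p>k_j. \tag{7}$$

### Part (b): Reduction to linear estimators

Take a $\delta$-accurate algorithm of cost at most $t/16$. We will show that
$$t\ge\frac{R^2}{6400\,\delta^2}. \tag{8}$$
By (6), the theorem then follows on letting $q\downarrow r$. We may assume $t\le\delta^{-3}$.

Let the $\theta_k$ be independent standard Gaussians, and run the stopped algorithm in the scrambled model. By a union bound, with probability $1-o(1)$ all the $\theta_k$ and all noise coordinates used are at most $s/2$ in absolute value. On this event every $y$ coordinate lies in $[-s,s]$. The run then agrees with a run in the *linear model*, obtained by deleting $\chi$.

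Suppose that $\max_k|\theta_k|\le s/2$. Under the exact kernel, the value of $z$ after $K+1$ steps does not depend on the initial state. Outside an event of probability at most $2RKe^{-s^2/8}=o(\delta)$, it equals $\Psi$ plus a centered Gaussian of known variance $\varsigma^2=1+\sum_{k,p}\Gamma_{k,p}^2=1+o(1)$. Consequently
$$\mu f=e^{-\varsigma^2/2}\sin\Psi+o(\delta),\qquad |\Psi|\le\rho Rs=o(1).$$
Multiply the output by $e^{\varsigma^2/2}$, project it onto $[-\frac12,\frac12]$, and take the arcsine. By Lemma 2.4, this estimates $\Psi$ within $8\delta$ in the linear model, with probability at least $4/5-o(1)$.

We now use the standard argument that adaptation does not reduce posterior variance in Gaussian linear problems [23]. Condition on the algorithm's own randomness, and reveal $z$ at every node it reaches. Call the list $\mathcal D$ of these non-root nodes its *design*. There are countably many designs. For a fixed $\mathcal D$, the event that it is selected is a function of $(z(v))_{v\in\mathcal D}$. On that event, the conditional law of $\Psi$ is therefore Gaussian with variance
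$$\sigma_{\mathcal D}^2=\min_c\ \mathbf E\Big(\sum_{v\in\mathcal D}c_vz(v)-\Psi\Big)^2,$$
where the expectation is computed with $\mathcal D$ fixed.

If every affordable design had $\sigma_{\mathcal D}>20\delta$, the success probability would be at most $16/(20\sqrt{2\pi})<1/3$. So some affordable design has $\sigma:=\sigma_{\mathcal D}\le20\delta$. Fix this design and its minimizing weights, and write $c(A)=\sum_{v\in A}c_v$.

From now on, groups are restricted to $\mathcal D$. Call a group $j$-fine if it contains a node with a $j$-fine tolerance. There are at most $t$ groups, and at most $te^{-\gamma a_j}$ of them are $j$-fine.

### Part (c): The variance identity

For $v\in\mathcal D$, put $v_{K+1}=v$ and let $v_p$ be the parent of $v_{p+1}$. Say that $v_p$ is *defined* if this ancestor exists and is not the root. For $k\in\mathcal K$ and $1\le p\le K$, let
$$H_{k,p}=\{v: v_p\text{ is defined, and }v_{k_j}\text{ is }j\text{-fine whenever }k_j>p\},$$
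$$E_k=\{v: v_1\text{ is defined, and }v_{k_j}\text{ is }j\text{-fine for all }j\}.$$
Write $G(v)$ for the group of $v$. Unrolling the linear recursion gives
$$z(v)=\xi_*(G(v))+\sum_{k,p}\Gamma_{k,p}\mathbf 1\{v\in H_{k,p}\}\,\xi_{k,p}(G(v_p))+\Gamma\sum_k\mathbf 1\{v\in E_k\}\,\theta_k .$$
The $\theta_k$ and the noise coordinates of the groups are independent standard Gaussians. Therefore
$$\sigma^2=\sum_Gc(G)^2+\sum_{k,p}\Gamma_{k,p}^2\sum_Gc\big(\{v\in H_{k,p}:v_p\in G\}\big)^2+\Gamma^2\sum_k\big(c(E_k)-1\big)^2. \tag{9}$$
The last term and (7) imply, for small $\delta$, that
$$c(E_k)\ge1-\sigma/\Gamma\ge\tfrac12\qquad\text{for every }k. \tag{10}$$

### Part (d): Disjoint sets of large weight

The sets $E_k$ may overlap. We replace them by disjoint sets of almost the same weight.

For $v\in E_k$, call a position $p$ *late* if, for some $j$, we have $p\in W_j$, $p>k_j$, and $G(v_p)$ is $j$-fine. Let $A_k$ consist of the nodes of $E_k$ with no late position. If $v\in A_k$, then $k_j$ is the last position $p\in W_j$ at which $G(v_p)$ is $j$-fine. Thus $v$ determines $k$, and the sets $A_k$ are disjoint.

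Membership in $A_k$ depends only on the parent of $v$, so each $A_k$ is a union of groups. The Cauchy–Schwarz inequality and the first term of (9) give
$$\sum_k|c(A_k)|\le\sum_G|c(G)|\le\sigma\sqrt t. \tag{11}$$

Fix $k$ and a position $p\in W_j$ with $p>k_j$. The group $G(v_p)$ determines all the earlier ancestors of $v$, and $p$ is not a coordinate of $k$. Hence the set of $v\in E_k$ whose first late position is $p$ has the form
$$\{v\in H_{k,p}:G(v_p)\in\mathcal G\}$$
for some family $\mathcal G$ of $j$-fine groups. By Cauchy–Schwarz, the middle term of (9), and (7), its weight is at most
$$\frac{\sigma\sqrt{|\mathcal G|}}{\Gamma_{k,p}}\le\sigma\sqrt t\,e^{-\gamma a_j/2}e^{(\gamma/2-\kappa)a_j}\le\sigma\sqrt t\,e^{-\kappa m^2}$$
in absolute value. Summing over $p$ gives $|c(E_k)-c(A_k)|\le K\sigma\sqrt t\,e^{-\kappa m^2}$.

Combining this with (6), (10) and (11), we obtain for small $\delta$
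$$\frac R2\le\sum_kc(E_k)\le\sigma\sqrt t\,\big(1+RKe^{-\kappa m^2}\big)\le40\,\delta\sqrt t .$$
This is (8). ∎
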